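# A Short Proof of the Shrinkage Theorem for Multivariate Hidden Markov Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fiecas, Franke, von Sachs and Tadjuidje estimate the state covariance matrices of a hidden Markov model by shrinkage. Their main theorem says that the estimated shrinkage weight performs asymptotically like the optimal one, in fixed or growing dimension. They derive it from a general theorem of Sancetta on weakly dependent data. We give a direct, self-contained proof. One orthogonal decomposition confines the serial correlation to a bounded scalar sequence, and one concentration inequality bounds the loss from below. We also make explicit the moment condition used in the original argument, and determine exactly when the stated lower bound on the weight is true.

**Keywords:** Covariance shrinkage, Hidden Markov model, Long run variance, Concentration function

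## 1 Introduction

When a high-dimensional time series switches between regimes, each regime may supply too few observations for a stable sample covariance matrix. Ledoit and Wolf [6] stabilized that matrix for independent data by shrinking it towards a multiple of the identity. Sancetta [8] treated dependent data, and Fiecas et al. [4] brought the method to hidden Markov models. Our subject is Theorem 1 of [4]. All references to that work concern the discussion paper.

Let $S_t$ be a fixed Markov chain on the unit vectors $e_1,\dots,e_K$ of $\mathbb R^K$, $K\ge2$, and put $\pi_k=P(S_t=e_k)$. The observations are

$$X_t=\sum_{k=1}^K S_{t,k}\big(\mu_k+\Sigma_k^{1/2}\varepsilon_t\big),\qquad t=1,\dots,T,\tag{1}$$

with i.i.d. $\varepsilon_t\in\mathbb R^p$ of mean $0$ and covariance matrix $I_p$. We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of vectors and of matrices. Thus $|A|^2=\operatorname{tr}(AA')$, and the scaled Frobenius norm of [4] is $\|A\|=|A|/\sqrt p$. The basic assumption of [4] is:

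**A0)** The chain is stationary, irreducible and aperiodic, hence exponentially $\alpha$-mixing, and it is independent of $(\varepsilon_t)$. Moreover, $\max_i\mathbb E\varepsilon_{t,i}^4\le3+\kappa_\varepsilon$ for a constant $\kappa_\varepsilon$, and $\mathbb E|\varepsilon_t|^8<\infty$.

The proof in [4] analyzes the estimated trace, establishes weak dependence in the sense of Doukhan and Louhichi [2], and then invokes Theorem 1 of [8]. That theorem carries the main difficulty, including the treatment of $p^2$ spectral density estimates. Later work by Steland and von Sachs [10] and by Mies and Steland [7] also refers to [8] for this step.

We use none of these results. In model (1), a centered outer product is a scalar function of the chain times a fixed matrix, plus conditionally independent noise. The sum of the $p^2$ spectral estimates is a single quadratic form in these matrices, and second moments suffice to control it. The estimated trace is handled by an orthogonal projection. A concentration inequality, proved in full, supplies both lower bounds that the theorem requires. The only tools are elementary inequalities and the exponential mixing of a finite chain.

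Several ingredients are classical. The Euclidean view of shrinkage comes from [6], and the form of the theorem and of the estimator from [8]. The fourth cumulant calculation, which we need for one bounded scalar sequence, is standard for lag window estimators; see Andrews [1]. Lemma 2 is an inequality of Kolmogorov–Rogozin type. Dimension-free inequalities of this type are due to Kanter [5] and Siegel [9], and our proof follows the characteristic function method of Esseen [3]. Comparing two loops of a chain, as in Lemma 3, is a familiar device from local limit theory.

Section 2 defines the estimators, states the theorem and explains where its printed form needs correction. The last section contains the proofs.

## 2 Shrinkage Estimation of the State Covariance Matrices

### 2.1 The oracle estimators and their weights

Fix a state $k$. As in Theorem 1 of [4], the state variables are treated as known. Let $\mu_k^{\mathbf o}$ be the average of the $X_t$ with $S_{t,k}=1$, or $0$ if there are none. Set

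$$\hat Y_t=S_{t,k}(X_t-\mu_k^{\mathbf o})(X_t-\mu_k^{\mathbf o})',\qquad\Sigma_k^{\mathbf o}=\frac1T\sum_{t=1}^T\hat Y_t,$$

and put $\alpha_k^{\mathbf o}=p^{-1}\operatorname{tr}\Sigma_k^{\mathbf o}$ and $\alpha_k=p^{-1}\operatorname{tr}(\pi_k\Sigma_k)$. The optimal weight, as given by equation (3) of [4], is

$$W_k^{\mathbf o}=\frac{\mathbb E\|\Sigma_k^{\mathbf o}-\pi_k\Sigma_k\|^2}{\mathbb E\|\Sigma_k^{\mathbf o}-\alpha_kI_p\|^2}\wedge1.\tag{2}$$

Let $\hat c_{ij,k}(s)$ be the sample autocovariance, with divisor $T$, of the $(i,j)$ entries of $\hat Y_1,\dots,\hat Y_T$. For a window $\mathcal K$ and a bandwidth $b$, the estimated weight is

$$\hat W_k^{\mathbf o}=\frac{\frac1{pT}\sum_{i,j=1}^p\sum_{|s|<T}\mathcal K(s/b)\,\hat c_{ij,k}(s)}{\|\Sigma_k^{\mathbf o}-\alpha_k^{\mathbf o}I_p\|^2}\wedge1.\tag{3}$$

The two shrinkage estimators to be compared are

$$\Sigma_k^{s,\mathbf o}=(1-W_k^{\mathbf o})\Sigma_k^{\mathbf o}+W_k^{\mathbf o}\alpha_kI_p,\qquad\hat\Sigma_k^s=(1-\hat W_k^{\mathbf o})\Sigma_k^{\mathbf o}+\hat W_k^{\mathbf o}\alpha_k^{\mathbf o}I_p.$$

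### 2.2 Asymptotic properties of the shrinkage estimator

We keep assumption B1) of [4], except for its bound on $\mu_k$, which we do not need.

**B1)** $\|\Sigma_k\|^2$ and $p^{-1}\operatorname{tr}\Sigma_k$ are bounded in $p$.

For growing $p$, the moment condition in A0) has to be understood with some uniformity (see Remark 2). With $\eta_t=\Sigma_k^{1/2}\varepsilon_t$, we allow either of two readings.

**M)** Either $\operatorname{var}(|\eta_t|^2)=O(|\Sigma_k|^2)$, or $\mathbb E|\eta_t|^8=O(p^4)$.

This asks for nothing beyond what is used in [4]. For fixed $p$, both alternatives follow from A0). For growing $p$, the first is immediate from the first inequality in display (20) of [4]. That inequality is treated there as a consequence of A0), and it holds when $\varepsilon_t$ has independent coordinates. The second alternative holds under any dependence between coordinates, provided the coordinates of $\eta_t$ have uniformly bounded eighth moments.

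**Theorem 1** *Assume A0), read as in M), and B1). Let $\mathcal K$ be continuous, symmetric, nonnegative and decreasing on $(0,\infty)$, with $\mathcal K(0)=1$ and $\int_0^\infty\mathcal K^2(u)\,du<\infty$. Let $b\to\infty$ and $b/\sqrt T\to0$. Suppose that one of the following holds:*

*A1) $p$ is fixed and $\alpha_kI_p\ne\pi_k\Sigma_k$;*

*A2) $p\to\infty$, $\;p^{1-\gamma}\|\alpha_kI_p-\pi_k\Sigma_k\|^2\to c>0$ and $p^{2-\gamma}/T\to0$, for some $0<\gamma<2$.*

*Put $a_T=T$ under A1) and $a_T=T/p^{2-\gamma}$ under A2). Then:*

*a) $W_k^{\mathbf o}=O(1/a_T)$. Moreover, $W_k^{\mathbf o}\asymp1/a_T$ if and only if $\liminf\alpha_k>0$, which is automatic under A1).*

*b) $a_T(\hat W_k^{\mathbf o}-W_k^{\mathbf o})=o_p(1)$.*

*c) $\|\hat\Sigma_k^s-\pi_k\Sigma_k\|=\|\Sigma_k^{s,\mathbf o}-\pi_k\Sigma_k\|\,\big(1+o_p(a_T^{-1/2})\big)$.*

### 2.3 Comparison with the printed statement

Taken literally, the statement in [4] fails in certain cases. The following remarks show why it is formulated as above. They refer to formulas of the last section, but the proof does not depend on them.

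**Remark 1 (the lower bound).** In [4], $W_k^{\mathbf o}\asymp1/a_T$ is asserted without a condition on $\alpha_k$. Take Gaussian noise, $p=\lfloor\sqrt T\rfloor$, and $\Sigma_k$ diagonal with $\lfloor\sqrt p\rfloor$ ones and zeros elsewhere. All assumptions hold with $\gamma=1/2$, but $\alpha_k\to0$, so the lower bound fails by a). Parts b) and c) need no condition on $\alpha_k$.

**Remark 2 (uniformity of moments).** Condition M) cannot simply be omitted. Take $p=\lfloor\sqrt T\rfloor$ and $\Sigma_k$ diagonal with $\lfloor p/2\rfloor$ ones and zeros elsewhere, so that $\gamma=1$. Let $z_t$ be a vector of independent random signs. Independently, let $\xi_t>0$ satisfy $\xi_t^2=p^2$ with probability $p^{-4}$, and $\xi_t^2=p^2/(p^2+1)$ otherwise. Then $\mathbb E\xi_t^2=1$ and $\mathbb E\xi_t^4\to2$, so both $\varepsilon_t=z_t$ and $\varepsilon_t=\xi_tz_t$ satisfy A0) literally.

By (7) and (10), which do not use M), $a_TW_k^{\mathbf o}$ tends to $1/\pi_k$ in the first model and to $2/\pi_k$ in the second. With probability tending to one, however, $\xi_1=\dots=\xi_T$, and then the scale invariant statistic (3) is the same in both models. Hence b) cannot hold in both.

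**Remark 3 (a single state).** The proofs in [4] presuppose $K\ge2$, since they use the transition probability $0<b_{00}<1$ of remaining outside state $k$. We use $K\ge2$ only to obtain (12). For $K=1$, (12) holds with $B_j=\eta_j\eta_j'$ in two cases: under A1) if $\eta_t\eta_t'$ is not a.s. constant, and under A2) if $\liminf\alpha_k>0$. The latter follows from $\mathbb E|B_1-B_2|\ge\operatorname{tr}\Sigma_k-|\Sigma_k|$. In both cases our proof applies unchanged. In the remaining cases $W_k^{\mathbf o}\asymp1/a_T$ is false, by (6) under A1) and by the upper bound in (14) under A2).

**Remark 4 (the definition of the weight).** In [4], the ratio (2) is identified with the minimizer of the risk. By (6), however, $\Sigma_k^{\mathbf o}$ has bias $-(1+o(1))\Sigma_k/T$, so the unconstrained minimizer is $W_k^{\mathbf o}-(1+o(1))/(\pi_kT)$. Under A2) this shift is absorbed by the error in the second relation of (13), and the theorem holds with either definition. Under A1) the shift has the order of the weight itself, so b) must refer to (2).

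## Proofs and Technical Lemmas

We drop the index $k$ except in $\pi_k$ and $e_k$. Constants $C$ do not depend on $T$ or $p$. Put

$$R_t=S_{t,k},\quad\tau=\operatorname{tr}\Sigma=\mathbb E|\eta_t|^2,\quad m=\mathbb E|\eta_t|^4,\quad d=|\pi_k\Sigma-\alpha I_p|,\quad D=\Sigma^{\mathbf o}-\pi_k\Sigma.$$

The map $A\mapsto A-p^{-1}\operatorname{tr}(A)I_p$ is an orthogonal projection. Together with B1) and either A1) or A2), this gives

$$d\le|\Sigma|\le\tau\le\sqrt m,\qquad\tau=O(p),\qquad a_T\asymp Td^2/p^2\to\infty.\tag{4}$$

In particular, $p=o(\tau\sqrt T)$. The first alternative in M) gives $m=O(\tau^2)$. For the second we use Hölder's inequality $m^3\le\tau^2\,\mathbb E|\eta_t|^8$. In both cases

$$m^3=O(p^4\tau^2),\qquad\text{hence}\qquad m=O(p^2)\quad\text{and}\quad m\sqrt{b/T}=o(p\tau).\tag{5}$$

The last relation holds because $m/(p\tau)=O((p/\tau)^{1/3})=O(T^{1/6})$, while $\sqrt{b/T}=o(T^{-1/4})$.

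Let $N=\sum_tR_t$ and $\delta=N^{-1}\sum_tR_t\eta_t$, with $\delta=0$ if $N=0$. Then $\hat Y_t=R_t(\eta_t-\delta)(\eta_t-\delta)'$, and

$$T\Sigma^{\mathbf o}=\sum_tR_t\eta_t\eta_t'-N\delta\delta',\qquad\mathbb E|N\delta\delta'|^2\le3m.\tag{6}$$

For the inequality, condition on the chain and use $\mathbb E|\eta_1+\dots+\eta_n|^4=nm+n(n-1)(\tau^2+2|\Sigma|^2)\le3n^2m$.

For sequences of matrices or of scalars, define

$$Q(x,y)=\frac1T\sum_{s,t=1}^Tw_{st}\langle x_s,y_t\rangle,\qquad Q(x)=Q(x,x),\qquad w_{st}=\mathcal K\Big(\frac{s-t}b\Big).$$

By monotonicity, $0\le w_{st}\le1$ and $\sum_sw_{st}^2\le1+2b\int_0^\infty\mathcal K^2=O(b)$. With $\hat Z_t=\hat Y_t-\Sigma^{\mathbf o}$, the weights (2) and (3) become

$$W^{\mathbf o}=\frac V{T\bar d^{\,2}}\wedge1,\qquad\hat W^{\mathbf o}=\frac{Q(\hat Z)}{T\hat d^{\,2}}\wedge1,\tag{7}$$

where $V=T\,\mathbb E|D|^2$, $\;\bar d^{\,2}=\mathbb E|\Sigma^{\mathbf o}-\alpha I_p|^2$ and $\hat d=|\Sigma^{\mathbf o}-\alpha^{\mathbf o}I_p|$. Minkowski's inequality gives $|\bar d-d|\le\sqrt{V/T}$. The projection gives $|\hat d-d|\le|D|$ and $|(\alpha^{\mathbf o}-\alpha)I_p|\le|D|$.

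The first lemma compares the numerators in (7).

**Lemma 1** *Under the assumptions of Theorem 1, $V=O(m)$ and $Q(\hat Z)-V=o_p(p\tau)$.*

**Proof:** With $u_t=R_t-\pi_k$ and $M_t=\eta_t\eta_t'-\Sigma$, write

$$Z_t:=R_t\eta_t\eta_t'-\pi_k\Sigma=u_t\Sigma+R_tM_t.\tag{8}$$

The $M_t$ are i.i.d., centered and independent of the chain, with $\mathbb E|M_t|^2=m-|\Sigma|^2$. The covariances $\rho(h)=\mathbb Eu_0u_h$ decay exponentially, and

$$\mathbb E\langle Z_s,Z_t\rangle=\rho(s-t)|\Sigma|^2+1_{\{s=t\}}\,\pi_k\mathbb E|M_1|^2.$$

Hence, for all real $x_1,\dots,x_T$,

$$\mathbb E\Big(\sum_tx_tu_t\Big)^2\le C\sum_tx_t^2,\qquad\mathbb E\Big|\sum_tx_tZ_t\Big|^2\le Cm\sum_tx_t^2.\tag{9}$$

In particular, $N/T=\pi_k+O_p(T^{-1/2})$. We compare both $V$ and $Q(\hat Z)$ with

$$v=\sigma^2|\Sigma|^2+\pi_k\mathbb E|M_1|^2=O(m),\qquad\text{where }\sigma^2=\sum_{h\in\mathbb Z}\rho(h).$$

*i) The risk.* Summing the covariances gives $T^{-1}\mathbb E|\sum_tZ_t|^2=v+o(|\Sigma|^2)$. Since $TD=\sum_tZ_t-N\delta\delta'$, (6) and the Cauchy–Schwarz inequality yield

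$$V=v+o(|\Sigma|^2)+O(m/\sqrt T).\tag{10}$$

By (4) and (5), $V=O(m)$ and $V=v+o(p\tau)$.

*ii) The estimated means.* The difference $\Delta_t=\hat Z_t-Z_t$ satisfies $|\Delta_t|\le|\delta|^2+2|\delta||\eta_t|+|D|$. Here $|\delta|^2=O_p(\sqrt m/T)$ by (6), $\sum_t|\eta_t|^2=O_p(T\tau)$, and $|D|^2=O_p(m/T)$ by i). Thus $\sum_t|\Delta_t|^2=O_p(m)$. By Cauchy–Schwarz and (9),

$$\begin{aligned}|Q(\hat Z)-Q(Z)|&\le2|Q(Z,\Delta)|+|Q(\Delta)|\\&\le\frac2T\Big(\sum_t\Big|\sum_sw_{st}Z_s\Big|^2\Big)^{1/2}\Big(\sum_t|\Delta_t|^2\Big)^{1/2}+\frac1T\Big(\sum_{s,t}w_{st}^2\Big)^{1/2}\sum_t|\Delta_t|^2\\&=O_p\big(m\sqrt{b/T}\big)=o_p(p\tau).\end{aligned}$$

*iii) Expansion of the quadratic form.* By (8),

$$\begin{aligned}Q(Z)={}&|\Sigma|^2Q(u)+\frac1T\sum_tR_t|M_t|^2\\&+\frac2T\sum_t\Big(\sum_sw_{st}u_s\Big)R_t\langle\Sigma,M_t\rangle+\frac2T\sum_{s<t}w_{st}R_sR_t\langle M_s,M_t\rangle.\end{aligned}\tag{11}$$

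Given the chain, each of the last two sums has centered, mutually orthogonal terms. By (9) and $\sum_{s,t}w_{st}^2=O(Tb)$, the second line therefore has second moment $O(m^2b/T)$, so it is $o_p(p\tau)$. It remains to match the first two terms with those of $v$.

*iv) The scalar term.* By dominated convergence,

$$\mathbb EQ(u)=\sum_{|h|<T}(1-|h|/T)\,\mathcal K(h/b)\,\rho(h)\to\sigma^2.$$

With $w=(w_{st})$ and $\Gamma=(\rho(s-t))$, the definition of the fourth cumulant gives

$$T^2\operatorname{var}Q(u)\le2\operatorname{tr}(w\Gamma w\Gamma)+\sum_{t_1,\dots,t_4=1}^T|\operatorname{cum}(u_{t_1},\dots,u_{t_4})|.$$

The trace is $O(|w|^2)=O(Tb)$, because $\Gamma$ has bounded operator norm by (9).

For the cumulant, order the four times and cut them at the largest gap, of length $h$ say. By mixing, all joint moments factor across the cut up to $O(\beta^h)$, for some $\beta<1$. Exact factorization would make the cumulant vanish, so it is $O(\beta^h)$. At most $24T(h+1)^3$ quadruples have largest gap $h$, so the sum of cumulants is $O(T)$.

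Thus $Q(u)=\sigma^2+o_p(1)$. As $|\Sigma|^2=O(p\tau)$, the first term of (11) is $\sigma^2|\Sigma|^2+o_p(p\tau)$.

*v) The diagonal term.* The second term of (11) equals

$$\pi_k\mathbb E|M_1|^2+O_p(m/\sqrt T)+U,\qquad U=\frac1T\sum_tR_t\big(|M_t|^2-\mathbb E|M_t|^2\big).$$

If $\mathbb E|\eta_t|^8=O(p^4)$, which includes case A1), orthogonality gives $U=O_p(p^2/\sqrt T)=o_p(p\tau)$.

Otherwise $p\to\infty$ and $\operatorname{var}(|\eta_t|^2)=O(|\Sigma|^2)$. Since $|M_t|$ differs from $|\eta_t|^2$ by at most $|\Sigma|$, we have $\mathbb E(|M_t|-\tau)^2=O(|\Sigma|^2)$. By Cauchy–Schwarz and B1),

$$\mathbb E|U|\le2\,\mathbb E\big||M_1|^2-\tau^2\big|=O(\tau|\Sigma|)=O(\tau\sqrt p)=o(p\tau).$$

Altogether $Q(\hat Z)=v+o_p(p\tau)$, and i) completes the proof. ∎

Part c) of the theorem concerns a ratio of random losses, so we must show that the loss is rarely small. We begin with independent summands.

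**Lemma 2** *Let $B_1,B_2,\dots$ be i.i.d., nonconstant, square integrable vectors in a Euclidean space, and let $H=B_1-B_2$. For every point $a$, every $r>0$ and every $n\ge1$,*

$$P\big(|B_1+\dots+B_n-a|\le r\big)\le\frac{10\sqrt{r^2+\mathbb E|H|^2}}{\sqrt n\;\mathbb E|H|}.$$

**Proof:** By scaling, take $r=1$. Let $\varphi$ be the characteristic function of $B_1$, and let $g$ be a standard Gaussian vector. Since $1_{\{|x|\le1\}}\le\sqrt e\,e^{-|x|^2/2}=\sqrt e\,\mathbb Ee^{i\langle g,x\rangle}$, the probability is at most $\sqrt e\,\mathbb E|\varphi(g)|^n$.

Put $h(y)=|y|\wedge1$ and $\lambda=\frac n2\mathbb Eh(H)^2$. Let $\nu$ be the probability measure with density proportional to $h^2$ with respect to the law of $H$. For fixed $g$ we have $|\varphi(g)|^2=1-\mathbb E(1-\cos\langle g,H\rangle)$. So $1-x\le e^{-x}$ and Jensen's inequality give

$$|\varphi(g)|^n\le\exp\Big(-\lambda\int\frac{1-\cos\langle g,y\rangle}{h(y)^2}\,\nu(dy)\Big)\le\int\exp\Big(-\lambda\,\frac{1-\cos\langle g,y\rangle}{h(y)^2}\Big)\nu(dy).$$

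For $y\ne0$, the variable $\langle g,y\rangle$ is $N(0,|y|^2)$. Reduce it modulo $2\pi$ to $[-\pi,\pi]$. Comparing a sum with an integral, the reduced density is at most $1/(\sqrt{2\pi}\,|y|)+1/(2\pi)\le1/h(y)$. On $[-\pi,\pi]$ we have $1-\cos x\ge x^2/5$. The expectation over $g$ of the last integrand is therefore at most

$$\frac1{h(y)}\int_{\mathbb R}e^{-\lambda x^2/(5h(y)^2)}\,dx=\sqrt{5\pi/\lambda}.$$

Thus the probability is at most $\sqrt{5\pi e/\lambda}\le10/\sqrt{n\,\mathbb Eh(H)^2}$. Finally, $|H|=h(H)(|H|\vee1)$, so $(\mathbb E|H|)^2\le\mathbb Eh(H)^2\,(1+\mathbb E|H|^2)$ by Cauchy–Schwarz. ∎

**Lemma 3** *Under the assumptions of Theorem 1, for any nonrandom matrices $A_T$ and any $x>0$,*

$$\limsup_{T\to\infty}P\big(|\Sigma^{\mathbf o}-A_T|\le x\tau/\sqrt T\big)\le Cx.$$

**Proof:** The first return time to $e_k$ has at least two possible values $\ell<\ell'$. Otherwise aperiodicity would force it to equal $1$, making $e_k$ absorbing, which contradicts irreducibility and $K\ge2$. Put $L=\ell\ell'$. Repeating one loop or the other, the chain can go from $e_k$ to $e_k$ in $L$ steps with exactly $\ell'$ returns, or with exactly $\ell$.

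Condition on $S_0,S_L,S_{2L},\dots$. The sums of $R_t\eta_t\eta_t'$ over the blocks $jL<t\le(j+1)L$, $t\le T$, are then independent. Let $B_1,\dots,B_n$ be the sums over the complete blocks with $S_{jL}=S_{(j+1)L}=e_k$. They are i.i.d., with a law that does not depend on the conditioning. By mixing and Chebyshev's inequality, $P(n\ge c_0T)\to1$ for some $c_0>0$.

We claim that $H=B_1-B_2$ satisfies

$$\mathbb E|H|^2\le Cm,\qquad\mathbb E|H|\ge q\tau\tag{12}$$

for a constant $q>0$. The first bound holds because each block has $L$ terms.

For the second, let $q$ be the probability that the first block has $\ell'$ returns and the second has $\ell$. Given this event, $H$ is a sum of $\ell'-\ell\ge1$ copies of $\eta_t\eta_t'$ plus an independent centered matrix. Removing the centered matrix does not increase the expected norm, by Jensen's inequality. A sum of positive semidefinite matrices has norm at least that of any summand, and $\mathbb E|\eta_t\eta_t'|=\tau$. This proves (12).

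Now condition also on the other blocks, which only shifts the center $a$ in Lemma 2. Since $m=O(p^2)=o(T\tau^2)$, that lemma gives

$$P\Big(\Big|\sum_tR_t\eta_t\eta_t'-TA_T\Big|\le2x\tau\sqrt T\Big)\le\frac{C\sqrt{x^2\tau^2T+m}}{\tau\sqrt T}+o(1)=Cx+o(1).$$

By (6), $P(|N\delta\delta'|>x\tau\sqrt T)\le3m/(x^2\tau^2T)\to0$, and the assertion follows. ∎

**Proof of Theorem 1:** Put $\theta=\sqrt m/(d\sqrt T)$. By (4) and (5),

$$\theta=O(a_T^{-1/2})\to0,\qquad m\theta=O\big(p\tau\,a_T^{-1/2}\big)=o(p\tau).$$

Lemma 1 and the bounds following (7) give $|D|=O_p(\theta d)$, $\;\bar d=d(1+O(\theta))$ and $\hat d=d(1+O_p(\theta))$. Both numerators in (7) are $O_p(p^2)$, and $p^2=o(Td^2)$. So the truncations at $1$ are inactive with probability tending to one. Using Lemma 1 again, we obtain

$$Td^2\,W^{\mathbf o}=V(1+O(\theta)),\qquad Td^2(\hat W^{\mathbf o}-W^{\mathbf o})=o_p(p\tau)+O_p(m\theta)=o_p(p\tau).\tag{13}$$

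a) By (4) and (13), $a_TW^{\mathbf o}\asymp V/p^2$. Lemma 3, with $A_T=\pi_k\Sigma$ and a small fixed $x$, gives $V\ge x^2\tau^2/2$ for large $T$. Lemma 1 and (5) give $V=O(p^{4/3}\tau^{2/3})$. As $\alpha=\pi_k\tau/p$, for large $T$ we have

$$C^{-1}\alpha^2\le a_TW^{\mathbf o}\le C\alpha^{2/3}.\tag{14}$$

Since $\alpha$ is bounded, this proves the upper bound and the equivalence. Under A1), $\alpha$ is a positive constant because $\tau\ge d>0$.

b) By (4) and (13), $a_T(\hat W^{\mathbf o}-W^{\mathbf o})=o_p(\tau/p)=o_p(1)$.

c) We have

$$\hat\Sigma^s-\Sigma^{s,\mathbf o}=(\hat W^{\mathbf o}-W^{\mathbf o})(\alpha^{\mathbf o}I_p-\Sigma^{\mathbf o})+W^{\mathbf o}(\alpha^{\mathbf o}-\alpha)I_p.$$

Hence, by (13) and (4),

$$|\hat\Sigma^s-\Sigma^{s,\mathbf o}|\le|\hat W^{\mathbf o}-W^{\mathbf o}|\,\hat d+W^{\mathbf o}|D|=\frac{o_p(p\tau)+O_p(m\theta)}{Td}=\frac\tau{\sqrt T}\,o_p(a_T^{-1/2}).$$

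On the other hand, $W^{\mathbf o}\to0$ and $\Sigma^{s,\mathbf o}-\pi_k\Sigma=(1-W^{\mathbf o})(\Sigma^{\mathbf o}-A_T)$ for a nonrandom $A_T$. By Lemma 3, $|\Sigma^{s,\mathbf o}-\pi_k\Sigma|^{-1}=O_p(\sqrt T/\tau)$. The triangle inequality now gives

$$\left|\frac{\|\hat\Sigma^s-\pi_k\Sigma\|}{\|\Sigma^{s,\mathbf o}-\pi_k\Sigma\|}-1\right|\le\frac{|\hat\Sigma^s-\Sigma^{s,\mathbf o}|}{|\Sigma^{s,\mathbf o}-\pi_k\Sigma|}=o_p(a_T^{-1/2}).\qquad∎$$
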